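\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lh}{L^*_{\mathrm{hard}}}

\title{Characterizing the Cost of Fast, Optimally Robust\\ Multi-class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lowest $0-1$ loss achievable against a test-time attacker on $n$ examples is the value of a linear program on a conflict hypergraph. The known classifiers that attain it search for near neighbors. In high dimension, fast search needs about $n^{1/\gamma^2}$ memory when the attack budget is relaxed by a factor $1+\gamma$, and it is believed to be impossible in polynomial memory at the exact budget. We show that optimal $\ell_2$-robust classification avoids this barrier. For every dataset with $K$ classes and every fixed $\gamma$, a random forest of depth $O(\log n)$ with $O(n^K)$ leaves per tree comes arbitrarily close to the optimal loss. For any number of classes, $O(n^2)$ leaves match the best hard classifier and $O(n^m)$ leaves come within $1/m$ of the best soft one. These exponents are optimal for forests, even with arbitrary tests at the nodes, and against an $\ell_\infty$ attacker no polynomial size suffices. Finally, we remove the relaxation of the budget, using polynomial memory and prediction time polylogarithmic in $n$.
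\end{abstract}

\section{Introduction}
Lower bounds on robust loss tell us how far current defenses are from the best possible classifier. Dai et al.~\cite{dai} showed that on a finite multi-class dataset the best loss is the value of a linear program (LP), and found that adversarially trained networks fall far short of it. Their benchmark ranges over all functions, whereas a deployed classifier must answer quickly. Is the benchmark attainable under that constraint?

Two lines of work suggest that it is not. Robust models need a number of parameters that grows polynomially with the number $n$ of examples \cite{bs,li,kim}, and a dense model reads them all at each prediction. This led Puigcerver et al.~\cite{moe} to ask whether more parameters can give more robustness without more computation. Moreover, the optimal classifier of \cite{dai} must find the examples within distance $\eps$ of its input. If we allow it to confuse $\eps$ with $(1+\gamma)\eps$, this can be done quickly with roughly $n^{O(1/\gamma^2)}$ memory \cite{im,kor}. That exponent is necessary for a constant number of memory probes \cite{aip}. Under the Strong Exponential Time Hypothesis, no fixed polynomial amount of preprocessing gives query time $n^{0.99}$ for all $\gamma$ \cite{rub}.

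Our \textbf{first contribution} is a proof that \emph{optimal robust classification is much easier than near-neighbor search}. Against an $\ell_2$ attacker, a forest of logarithmic depth attains the optimal loss, with a size exponent that does not depend on $\gamma$. A classifier does not need to locate the nearby examples. It can stop once the remaining candidates no longer compete, and we show that any fixed set of competitors survives together in only $O(1)$ nodes of a random tree, in expectation.

Our \textbf{second contribution} is a \emph{matching lower bound}. Together the two results describe how size is exchanged for loss (Table~\ref{tab}). With $n^a$ leaves per tree and $m<a<m+1\le K$, the worst-case excess loss lies between $1/m-1/K$ and $1/m$. It vanishes once the exponent reaches $K$.

Our \textbf{final contribution} is a \emph{fast classifier at the exact budget}. In particular, any dataset of bounded precision whose classes are more than $2\eps$ apart can be classified correctly on every $\eps$-ball with polynomial memory, deterministically, in time polylogarithmic in $n$.

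\S\ref{sec:upper} constructs the forests, \S\ref{sec:lower} gives the lower bounds, \S\ref{sec:exact} treats the exact budget, and \S\ref{sec:disc} covers related work and limitations. All proofs are in Appendix~\ref{app}.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Size} & \textbf{Loss} & \textbf{Location}\\\hline
\textbf{Forests, $\ell_2$} & $O(n^K)$ & $\le L^*+\delta$ & \S\ref{sec:forest}\\
 & $O(n^2)$ & $\le \Lh+\delta$ & \\
 & $O(n^m)$ & $\le L^*+1/m+\delta$ & \\\hline
\textbf{Lower bound, $\ell_2$} & $n^a$, $a<m+1$ & $\ge L^*+1/m-1/K-o(1)$ & \S\ref{sec:l2}\\
\textbf{Lower bound, $\ell_\infty$} & $n^a$, any $a$ & $\ge 1-1/K-o(1)$ with $L^*=0$ & \S\ref{sec:linf}\\\hline
\textbf{Exact budget, $\ell_2$} & $n^{O(1)}$ & $\Lh$ & \S\ref{sec:exact}\\
 & $n^{O(K^3)}$ & $\le L^*+\delta$ & \\\hline
\end{tabular}
\caption{Size and loss of fast classifiers. Except in the last two rows, size is the number of leaves per tree and optimal losses are taken at budget $(1+\gamma)\eps$.}
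\label{tab}
\end{table}

\section{Attaining the Optimal 0-1 Loss in Logarithmic Depth}\label{sec:upper}

\subsection{Problem Formulation}
\noindent\textbf{Notation.} The distribution $P$ has support $\mcV\subset\R^d\times[K]$ of size $n\ge2$ and mass vector $p$. We write $v=(x_v,y_v)$ for an element of $\mcV$. Norms are Euclidean except in Theorem~\ref{thm:linf}. A soft classifier $h$ maps each input to a probability vector on $[K]$, and its loss at budget $\eps$ is
\[
L(h,\eps)=1-\sum_{v\in\mcV}p_v\inf_{\|z-x_v\|\le\eps}h(z)_{y_v}.
\]
Let $L^*(\eps)$ be the minimum over soft classifiers and $\Lh(\eps)$ the minimum over $\{0,1\}$-valued ones.

\medskip\noindent\textbf{The conflict hypergraph.} A hyperedge at budget $\eps$ is a set of vertices with distinct labels whose closed $\eps$-balls share a point. A weight vector $q\in[0,1]^{\mcV}$ is \emph{feasible} at $\eps$ if every hyperedge has total weight at most $1$. Dai et al.~\cite{dai} proved that $1-L^*(\eps)$ is the maximum of $p^Tq$ over feasible $q$, and that $1-\Lh(\eps)$ is the maximum over feasible $q\in\{0,1\}^{\mcV}$. Their truncated LP keeps only the hyperedges of size at most $m$. We write $L^*_m(\eps)\le L^*(\eps)$ for the loss it gives.

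\begin{definition}
A \emph{test} is a measurable yes/no question about the input, and a \emph{dictionary} is a finite set of tests. A \emph{tree} is a binary decision tree with tests from the dictionary at its internal nodes and probability vectors at its leaves. A \emph{forest} is the average of finitely many trees.
\end{definition}
The attacker knows the entire forest. Drawing a label from the forest's output requires evaluating only one tree, chosen at random. Running times count operations on real numbers, which in this section include rounding, sine and cosine.

\subsection{Weights of bounded order}
The size of our classifiers depends on how many examples are needed to exceed total weight one.
\begin{definition}
A vector $q$ has \emph{order} $m$ if every set of vertices with distinct labels and total weight above $1$ contains a set of at most $m$ vertices with total weight above $1$.
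\end{definition}
Every vector has order $K$, and every $\{0,1\}$-valued vector has order $2$. Intermediate orders come from rounding the truncated LP.
\begin{lemma}[Rounding]\label{lem:round}
For $m\ge2$, an optimal solution of the truncated LP can be rounded to a feasible vector $q$ of order $m$ with $1-p^Tq\le L^*_m(\eps)+1/m$.
\end{lemma}

\subsection{Forests that attain the optimal loss}\label{sec:forest}
\begin{theorem}[Fast optimal classifiers]\label{thm:upper}
Fix $m\ge2$ and $\gamma,\delta\in(0,1)$. For all $n,d,\eps$ there is a random dictionary of $O((d+\log n)\log n)$ tests, drawn independently of the data, with the following property. Let $q$ have order $m$ and be feasible at $(1+\gamma)\eps$. With probability at least $1-1/n$, there is a forest $h$ such that
\[
h(z)_{y_v}\ge(1-\delta)q_v\qquad\text{for all $v\in\mcV$ and all $z$ with }\|z-x_v\|\le\eps .
\]
It has $O(d+\log n)$ trees, each of depth $O(\log n)$ with $O(n^m)$ leaves, and it is computed from $q$ in polynomial time. Finding the leaf of an input in one tree takes time $O((d+\log n)\log n)$. The implied constants depend only on $m,\gamma,\delta$.
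\end{theorem}

Applying the theorem to an optimal vector, an optimal $\{0,1\}$-valued vector and the vector of Lemma~\ref{lem:round} gives the following.
\begin{corollary}\label{cor:upper}
Let $\eps'=(1+\gamma)\eps$. There are forests of depth $O(\log n)$ with
\begin{enumerate}
\item[(a)] $O(n^K)$ leaves per tree and $L(h,\eps)\le L^*(\eps')+\delta$, for fixed $K$;
\item[(b)] $O(n^2)$ leaves per tree and $L(h,\eps)\le\Lh(\eps')+\delta$, for any $K$;
\item[(c)] $O(n^m)$ leaves per tree and $L(h,\eps)\le L^*_m(\eps')+1/m+\delta$, for any $K$.
\end{enumerate}
In (b) with $\delta<1/2$, predicting the most likely label gives a hard classifier with loss at most $\Lh(\eps')$.
\end{corollary}

The proof of Theorem~\ref{thm:upper} uses two tools. The first moves the problem to a sphere by means of random Fourier features \cite{rr}. The \emph{radius} of a finite set is the radius of its smallest enclosing ball.

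\begin{lemma}[Embedding]\label{lem:embed}
Fix $\gamma,\delta_0\in(0,1)$. There are constants $0<\beta<\alpha<1$ and a random map $\phi$ from $\R^d$ to the unit sphere in dimension $O(\log n)$, computable in time $O(d\log n)$, such that:
\begin{enumerate}
\item[(i)] if $\|z-x\|\le1$, then $\ip{\phi(z)}{\phi(x)}\ge\alpha$ with probability at least $1-\delta_0$;
\item[(ii)] for any $n$ points, with probability at least $1-\delta_0$, every subset of squared radius at least $1+\gamma$ has a convex combination of its images with norm at most $\beta$.
\end{enumerate}
\end{lemma}

The second tool encodes a unit vector as a string. Let $g_{i,j}$, for $i\ge1$ and $j\in[B]$, be independent standard Gaussian vectors. The $i$-th symbol of the \emph{code} of a unit vector $u$ is the first $j$ that maximizes $\ip{g_{i,j}}{u}$. For a string $\sigma\in[B]^t$ put $Y_\sigma=\sum_{i\le t}g_{i,\sigma_i}$. Let $\mu_B$ be the expected maximum of $B$ independent standard Gaussians, and recall that $\mu_B^2/(2\ln B)\to1$.

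\begin{lemma}[Gaussian code]\label{lem:code}
Let $u,w$ be unit vectors. Let $X_t=\ip{Y_\sigma}{w}-t\mu_B\ip{u}{w}$, where $\sigma$ consists of the first $t$ symbols of the code of $u$. For all $\theta,\tau>0$,
\[
\Pr[|X_t|>\theta t]\le2e^{-\theta^2t/2},\qquad \Pr[\exists t:\ X_t<-\theta t-\tau]\le e^{-2\theta\tau}.
\]
\end{lemma}

\paragraph{Why the trees are small.} A tree reads the code of $\phi(z)$ and keeps the examples whose inner product with $Y_\sigma$ is at least roughly $\alpha\mu_Bt$. It continues only while some $m$ survivors with distinct labels have total weight above $1$. By feasibility these do not form a hyperedge, so they have a convex combination of norm at most $\beta$. They therefore survive together at a fixed string with probability roughly $B^{-t\alpha^2/\beta^2}$ or less. There are $B^t$ strings of length $t$, and $\alpha>\beta$ makes the sum over all strings converge. The ratio $\alpha/\beta$, which depends on $\gamma$, affects only the constant.

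\section{Bounding the Size of Fast Classifiers}\label{sec:lower}
Our lower bounds allow polynomial depth, an exponentially large dictionary of arbitrary tests, any number of trees and any training procedure. The attacker only adds random noise.

\begin{lemma}[Small trees cannot remove noise]\label{lem:noise}
Let $(x,z)$ be a random pair in $\R^d\times\R^d$, let $\nu$ be the law of $z$, and let $T_C(x)=\Pr[z\in C\mid x]$. Fix $K$, $s\in(0,1]$ and $a,\rho>0$ with $a\rho<1$. Suppose that
\begin{equation}\label{eq:hyper}
\E\,T_C(x)^{1+s}\le\nu(C)^{1+s-s\rho}\qquad\text{for all measurable }C.
\end{equation}
Then there is $c=c(s,a,\rho)>0$ such that the following holds for every dictionary of at most $\exp(n^c)$ tests. Draw $n$ independent copies $x_i$ of $x$ with independent uniform labels $y_i$. With probability $1-o(1)$, every tree $h$ of depth at most $n^c$ with at most $n^a$ leaves satisfies
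\[
\frac1n\sum_{i}\E[h(z)_{y_i}\mid x=x_i]\le\frac1K+o(1).
\]
\end{lemma}

\subsection{Lower bounds for an $\ell_2$ attacker}\label{sec:l2}
\begin{theorem}[The exponents are optimal]\label{thm:l2}
Fix integers $K>m\ge1$ and a real $0<a<m+1$. There are $\gamma,c,C>0$ such that, for all $d\ge C\log n$, there are a budget $\eps$ and a random dataset of $n$ equally likely examples with the following property. For every dictionary of at most $\exp(n^c)$ tests, with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] no hyperedge at budget $(1+\gamma)\eps$ has more than $m$ vertices, so $L^*((1+\gamma)\eps)\le1-1/m$;
\item[(ii)] every forest whose trees have depth at most $n^c$ and at most $n^a$ leaves has $L(h,\eps)\ge1-1/K-o(1)$.
\end{enumerate}
\end{theorem}
By conditioning, the theorem also covers random dictionaries such as that of Theorem~\ref{thm:upper}. The case $m=K-1$ shows that the exponent in Corollary~\ref{cor:upper}(a) is optimal, and the case $m=1$ does the same for (b). For large $K$, the excess $1/m$ in (c) cannot be improved until the exponent reaches $m+1$.

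\paragraph{A three-class example.} Suppose that $K=3$ and that balls of three different labels never meet. A classifier achieves loss $1/2$ if it names one class that cannot have produced the input and guesses between the other two. Trees with $O(n^3)$ leaves can do this. With $n^{2.99}$ leaves the loss can be $2/3-o(1)$, which is no better than ignoring the input.

\subsection{Lower bounds for an $\ell_\infty$ attacker}\label{sec:linf}
Theorem~\ref{thm:upper} depends on Euclidean geometry.
\begin{theorem}\label{thm:linf}
Consider an $\ell_\infty$ attacker with $\eps=1$, and fix $K\ge2$ and any $a>0$. There are $c,C>0$ such that, for all $d\ge C\log n$, there is a random dataset with the following property. For every dictionary of at most $\exp(n^c)$ tests, with probability $1-o(1)$, we have $\Lh(\eps')=0$ for all $\eps'<2$, and conclusion (ii) of Theorem~\ref{thm:l2} holds.
\end{theorem}

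\section{Attaining the Optimal Loss at the Exact Budget}\label{sec:exact}
We now return to $\ell_2$ and remove $\gamma$. Assume that the examples have integer coordinates of absolute value at most $2^b$ and that $\eps^2$ is an integer no larger than $d4^{b+1}$. The attacker may still choose any real input. The classifier is a deterministic algorithm with access to a precomputed table.

The main step is to find one set that is far from the input, when such a set is known to exist.
\begin{lemma}[Exclusion]\label{lem:excl}
Let $A_1,\dots,A_k$, with $2\le k\le m$, be nonempty sets of data points such that no point of $\R^d$ is within $\eps$ of all $k$ sets. There is a deterministic data structure of size $n^{O(m^3)}\poly(d)$ that, given any $z\in\R^d$, returns an index $j$ with $\operatorname{dist}(z,A_j)>\eps$ in time $d^2\poly(m,b,\log(nd))$.
\end{lemma}
The algorithm uses sketches of constant relative accuracy. In each phase it either excludes a set or halves the radius of a ball known to contain $z$, which doubles the absolute accuracy of the next sketch.

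\begin{theorem}[Exact budget]\label{thm:exact}
Let $q$ be feasible at $\eps$, have order $m$ and take at most $J$ distinct values. There is a classifier $h$ with $h(z)_{y_v}\ge q_v$ whenever $\|z-x_v\|\le\eps$, which is evaluated deterministically with memory $n^{O(m^3)}\poly(d)$ in time $KJd^2\poly(m,b,\log(nd))$.
\end{theorem}
Take $q$ to be an optimal $\{0,1\}$-valued vector, or an optimal vector rounded down to multiples of $\delta$.
\begin{corollary}
For any $K$, loss $\Lh(\eps)$ is attained with memory $\poly(n,d)$ in time $Kd^2\poly(b,\log(nd))$. Loss $L^*(\eps)+\delta$ is attained with memory $n^{O(K^3)}\poly(d)$ in time $\delta^{-1}d^2\poly(K,b,\log(nd))$.
\end{corollary}

\section{Discussion and Related Work}\label{sec:disc}
\noindent\textbf{Related Work:} The optimal loss was characterized for two classes in \cite{bcm,pj} and for several classes in \cite{dai,gjk}. Garc\'ia Trillos et al.~\cite{gjkw} bound the error of truncation by splitting the attacker's strategy. Lemma~\ref{lem:round} is a counterpart on the classifier's side, and for $m=2$ it is the usual threshold rounding for vertex cover. Yang et al.~\cite{yang} obtain robust classifiers by pruning the conflict graph and then applying a non-parametric rule such as nearest neighbors. Earlier fast nearest-neighbor classifiers \cite{mount,gkk} have costs exponential in the ambient or doubling dimension.

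Several of our tools come from similarity search. Tries of hash values appear in \cite{bawa}, spherical filters and trees of them in \cite{bdgl,alrw}, and the combination of filters with Fourier features in \cite{chr}. Lower bounds from random instances and hypercontractivity follow \cite{ptw,alrw}, and decision-tree lower bounds for $\ell_\infty$ search appear in \cite{acp}. On the random data of Theorem~\ref{thm:l2}, our exponent agrees with the fast-query end of the trade-off in \cite{alrw}. The new point in Theorem~\ref{thm:upper} is that no dataset is harder to classify than these, although other datasets are far harder to search. The volume-doubling step in Lemma~\ref{lem:excl} follows the construction of barycentric spanners \cite{ak}.

\medskip\noindent\textbf{Discussion and Limitations:} For an $\ell_2$ attacker, the benchmark of \cite{dai} is attainable by classifiers that read only a tiny part of their memory at each prediction. This answers the question of \cite{moe} positively for robust training loss. The results are asymptotic, and the constants in Theorem~\ref{thm:upper} are exponential in a power of $1/\gamma$. The lower bounds concern forests and do not cover arbitrary data structures. We do not know the best exponent at the exact budget. Corollary~\ref{cor:upper}(b) needs an optimal independent set as input, which is hard to find in general when $K\ge3$, whereas (a) and (c) need only an LP of polynomial size. Finally, all losses are measured on the given finite distribution, and we make no claim about generalization.

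\appendix
\section{Proofs}\label{app}
We use a standard fact about the smallest ball enclosing a finite set $T=\{x_i\}$. Its center $c_T$ is a convex combination $\sum_i\lambda_ix_i$ of affinely independent points of $T$ on its boundary. If $R_T$ is its radius, it follows that for all $z$,
\begin{equation}\label{eq:meb}
\sum_i\lambda_i\|z-x_i\|^2=\|z-c_T\|^2+R_T^2,\qquad R_T^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2 .
\end{equation}
For any other probability vector $\lambda$, the last expression is at most $R_T^2$. The $\eps$-balls around the points of $T$ share a point if and only if $R_T\le\eps$.

\subsection{Proofs for \S\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $q^*$ solve the truncated LP. Put $k_v=\max\{0,\lceil mq^*_v\rceil-1\}$ and $q_v=k_v/(m-1)\in[0,1]$. A set has $q$-weight above $1$ exactly when its integers $k_v$ sum to at least $m$. In that case at most $m$ of its vertices, all with $k_v>0$, already have sum at least $m$. So $q$ has order $m$.

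These vertices satisfy $q^*_v>k_v/m$, so their $q^*$-weight exceeds $1$ and they do not form a hyperedge. Subsets of hyperedges are hyperedges, so $q$ is feasible.

Finally, $k_v\ge mq_v^*-1$ gives $(1-1/m)(1-q_v)\le1-q_v^*$. Hence $1-q_v\le1-q^*_v+1/m$, and we average over $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $W^2=128/\gamma$, let $\omega_1,\dots,\omega_k$ be independent standard Gaussian vectors, and put
\[
\phi(x)=k^{-1/2}\big(\cos(\ip{\omega_j}{x}/W),\ \sin(\ip{\omega_j}{x}/W)\big)_{j\le k}.
\]
If $\|x-x'\|^2=s$, then $W^2\|\phi(x)-\phi(x')\|^2$ is an average of $k$ independent variables in $[0,4W^2]$ with mean $2W^2(1-e^{-s/(2W^2)})$. This mean is increasing in $s$ and lies between $s-s^2/(4W^2)$ and $s$. It is therefore at least $\min\{s,8\}-\gamma/8$. By Hoeffding's inequality, for a suitable $k=O(\log n)$, with probability at least $1-\delta_0/n^2$,
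\begin{equation}\label{eq:dist}
\min\{s,8\}-\gamma/4\le W^2\|\phi(x)-\phi(x')\|^2\le s+\gamma/8.
\end{equation}
This gives (i) with $\alpha=1-(1+\gamma/8)/(2W^2)$.

For (ii), assume \eqref{eq:dist} for all pairs of the $n$ points, and take a subset of squared radius at least $1+\gamma$. There is a probability vector $\lambda$ on it with
\[
\frac12\sum_{i,j}\lambda_i\lambda_j\min\{\|x_i-x_j\|^2,8\}\ge1+\gamma.
\]
Indeed, if all squared distances are at most $8$ we use \eqref{eq:meb}, and otherwise we put mass $1/2$ on each point of a more distant pair. Then
\[
1-\Big\|\sum_i\lambda_i\phi(x_i)\Big\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|\phi(x_i)-\phi(x_j)\|^2\ge\frac{1+7\gamma/8}{W^2}.
\]
Since $\sqrt{1-t}\le1-t/2$, we may take $\beta=1-(1+7\gamma/8)/(2W^2)<\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Each symbol depends only on the components of the $g_{i,j}$ along $u$. The vector selected at step $i$ is thus $M_iu+g_i^\perp$, where $M_i$ is a maximum of $B$ standard Gaussians and $g_i^\perp$ is an independent standard Gaussian vector in $u^\perp$. The increments of $X_t$ are the independent variables
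\[
Z_i=(M_i-\mu_B)\ip{u}{w}+\ip{g_i^\perp}{w}.
\]
The maximum is a $1$-Lipschitz function, so Gaussian concentration gives $\E e^{\lambda(M_i-\mu_B)}\le e^{\lambda^2/2}$ for all real $\lambda$. The second term of $Z_i$ has variance $1-\ip{u}{w}^2$, so $\E e^{\lambda Z_i}\le e^{\lambda^2/2}$. The first claim is now Chernoff's bound. The second is the maximal inequality for the nonnegative supermartingale $\exp(-2\theta X_t-2\theta^2t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Discretization.} Rescale so that $(1+\gamma/3)\eps=1$. Then $(1+\gamma)\eps\ge1+\gamma/2$. Every test first rounds its input to the grid $\frac{\gamma\eps}{2\sqrt d}\mathbb Z^d$, which moves it by at most $\gamma\eps/4$. It therefore suffices to prove the guarantee for pairs $(v,z)$ in which $z$ is a grid point with $\|z-x_v\|\le1$. By comparing volumes, there are $ne^{O(d)}$ such pairs.

\emph{One tree.} Let $\delta_0=\delta/10$, take $\phi,\alpha,\beta$ from Lemma~\ref{lem:embed}, and put $\alpha_1=(\alpha+\beta)/2$. Since $\alpha_1>\beta$, we can fix a constant $B$ such that $\mu=\mu_B$ satisfies
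\begin{equation}\label{eq:B}
\frac{\alpha_1^2\mu^2}{2\beta^2}\ge\ln B+1 .
\end{equation}
Put $\theta=(\alpha-\alpha_1)\mu$ and define $\tau$ by $e^{-2\theta\tau}=\delta_0$. Draw a Gaussian code independently of $\phi$.

Say that $v$ \emph{survives} at $\sigma\in[B]^t$ if $\ip{Y_\sigma}{\phi(x_v)}\ge\alpha_1\mu t-\tau$. Let $u_y(\sigma)$ be the largest weight of a survivor with label $y$, or $0$ if there is none. Call $\sigma$ \emph{ambiguous} if $\sum_yu_y(\sigma)>1$. The tree reads the code of $\phi(z)$ until it reaches a prefix $\sigma$ that is not ambiguous. There it outputs a probability vector that dominates $u(\sigma)$. Each $B$-way branch is implemented by a chain of tests of the form ``symbol $i$ equals $j$''.

\emph{Size.} Condition on a map $\phi$ that satisfies Lemma~\ref{lem:embed}(ii) for the data. Suppose that $\sigma$ is ambiguous. Since $q$ has order $m$, some set $S$ of at most $m$ survivors has distinct labels and weight above $1$. By feasibility, $S$ is not a hyperedge at $(1+\gamma)\eps$, so its squared radius is at least $1+\gamma$. Its images have a convex combination $w_S$ with $\|w_S\|\le\beta$, which we choose independently of the code. Averaging the survival inequalities gives $\ip{Y_\sigma}{w_S}\ge\alpha_1\mu t-\tau$.

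For a fixed string $\sigma$ of length $t$, the vector $Y_\sigma$ has law $\mathcal N(0,tI)$. Chernoff's bound with $\lambda=\alpha_1\mu/\beta^2$, followed by \eqref{eq:B}, gives
\[
\Pr\big[\ip{Y_\sigma}{w_S}\ge\alpha_1\mu t-\tau\big]\le\exp\Big(\lambda\tau-\frac{\alpha_1^2\mu^2t}{2\beta^2}\Big)\le e^{\lambda\tau}B^{-t}e^{-t}.
\]
There are at most $n^m$ sets $S$ and $B^t$ strings. So the expected number of ambiguous strings of length $t$ is at most $e^{\lambda\tau}n^me^{-t}$. By Markov's inequality, with probability at least $1-2\delta_0$ there are at most $2e^{\lambda\tau}n^m/\delta_0$ ambiguous strings in total, and none of length $t_0=\lceil\lambda\tau+\ln(n^m/\delta_0)\rceil$.

We grow the tree from the root and replace it by a single leaf if it exceeds either limit. It then always has $O(n^m)$ leaves and depth at most $Bt_0=O(\log n)$, and it is built in polynomial time. It uses $Bt_0$ tests, which do not depend on the data. Computing $\phi(z)$ and $t_0$ symbols takes time $O((d+\log n)\log n)$.

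\emph{Correctness.} Fix a pair $(v,z)$. With probability at least $1-\delta_0$ we have $\ip{\phi(z)}{\phi(x_v)}\ge\alpha$. Given this, Lemma~\ref{lem:code} shows that $v$ survives at every prefix of the code of $\phi(z)$, except with probability $\delta_0$. The tree is replaced with probability at most $3\delta_0$. So with probability at least $1-\delta/2$, the tree gives label $y_v$ probability at least $q_v$ at $z$.

Take $R$ independent trees. By Hoeffding's inequality, more than $\delta R$ of them fail on $(v,z)$ with probability at most $e^{-R\delta^2/2}$. A union bound over the $ne^{O(d)}$ pairs completes the proof for a suitable $R=O(d+\log n)$.
\end{proof}

\subsection{Proofs for \S\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Choose $\kappa>0$ with $(a+\kappa)\rho\le1-2\kappa$. Put $M=n^{1-\kappa}$ and $c=\kappa s/8$. A \emph{cell} is an intersection of at most $n^c$ tests or their complements. There are at most $\exp(3n^{2c})$ cells, and the inputs reaching any node of a tree form a cell.

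Call $x$ \emph{light} for $C$ if $T_C(x)\le M\nu(C)$, and \emph{heavy} otherwise. We claim that
\begin{equation}\label{eq:heavy}
\E\big[T_C(x)\mathbf 1\{x\text{ heavy for }C\}\big]\le n^{-\kappa s}\nu(C)+n^{-a-\kappa}.
\end{equation}
If $\nu(C)\le n^{-a-\kappa}$, this follows from $\E T_C(x)=\nu(C)$. Otherwise \eqref{eq:hyper} bounds the left side by
\[
(M\nu(C))^{-s}\,\nu(C)^{1+s-s\rho}=\nu(C)\,(M\nu(C)^\rho)^{-s}\le n^{-\kappa s}\nu(C).
\]

For cells $C\subseteq C'$ and a label $y$, define
\begin{align*}
F_{C,C'}(x)&=T_C(x)\,\mathbf 1\{x\text{ light for }C'\text{ and heavy for }C\}\in[0,M\nu(C')],\\
G_{C,y}(x,y')&=T_C(x)\,\mathbf 1\{x\text{ light for }C\}\,\mathbf 1\{y'=y\}\in[0,M\nu(C)].
\end{align*}
The mean of $F_{C,C'}$ is bounded by \eqref{eq:heavy}, and the mean of $G_{C,y}$ is at most $\nu(C)/K$.

A variable $Z\in[0,U]$ satisfies $\E e^{\xi Z/U}\le\exp(\xi(1+\xi)\E Z/U)$ for $\xi\in(0,1]$. So the average of $n$ independent copies exceeds $(1+\xi)\E Z+U\Lambda/(\xi n)$ with probability at most $e^{-\Lambda}$. Take $\xi=n^{-c}$ and $\Lambda=8n^{2c}$. For large $n$ we have defined at most $\exp(7n^{2c})$ functions. With probability $1-o(1)$, all their sample averages therefore satisfy
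\begin{align*}
\bar F_{C,C'}&\le2n^{-\kappa s}\nu(C)+2n^{-a-\kappa}+8n^{3c-\kappa}\nu(C'),\\
\bar G_{C,y}&\le\big((1+n^{-c})/K+8n^{3c-\kappa}\big)\nu(C).
\end{align*}

Now take any admissible tree, with output $h_C$ at leaf $C$. Every $x_i$ is light for the root. If $x_i$ is heavy for the leaf containing $z$, the path to that leaf has an edge from a parent $C'$ to a child $C$ at which $x_i$ changes from light to heavy. Hence
\[
\frac1n\sum_i\E[h(z)_{y_i}\mid x=x_i]\le\sum_{\text{leaves }C}\sum_y(h_C)_y\,\bar G_{C,y}+\sum_{\text{edges }(C',C)}\bar F_{C,C'}.
\]
The leaves partition the space, so the first sum is at most $1/K+o(1)$. The nodes at each depth are disjoint, so over all edges $\sum\nu(C)\le n^c$ and $\sum\nu(C')\le2n^c$. There are at most $2n^a$ edges. The second sum is thus at most $2n^{c-\kappa s}+4n^{-\kappa}+16n^{4c-\kappa}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
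Choose $\rho_0$ with $1/(m+1)<\rho_0<\min\{1,1/a\}$, and $s\in(0,1]$ such that $\rho=\rho_0(1+s)$ satisfies $a\rho<1$. Let $x,g$ be independent standard Gaussian vectors and put
\[
z=\rho_0x+\sqrt{\rho_0(1-\rho_0)}\,g .
\]
Then $x$ and $z/\sqrt{\rho_0}$ are standard Gaussian vectors with correlation $\sqrt{\rho_0}$. Gaussian hypercontractivity \cite[Ch.~11]{od} states that $\|\E[f(z)\mid x]\|_{1+s}\le\|f(z)\|_{1+\rho_0s}$. For $f=\mathbf 1_C$ it gives
\[
\E\,T_C(x)^{1+s}\le\nu(C)^{(1+s)/(1+\rho_0s)}\le\nu(C)^{1+s-s\rho},
\]
which is \eqref{eq:hyper}. Draw the dataset as in Lemma~\ref{lem:noise}.

Put $\xi=(\rho_0-\frac1{m+1})/5$ and $\eps^2=(1-\rho_0+2\xi)d$. Choose $\gamma>0$ with $(1+\gamma)^2(1-\rho_0+2\xi)<1-\rho_0+4\xi$. If $d\ge C\log n$ with $C$ large, chi-squared tail bounds show that with probability $1-o(1)$,
\[
\|x_i\|^2\le(1+\xi)d\quad\text{and}\quad\|x_i-x_j\|^2\ge2(1-\xi)d\qquad\text{for all }i\ne j.
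\]
Using uniform weights $\lambda$, any $m+1$ examples then have squared radius at least $\frac m{m+1}(1-\xi)d\ge(1-\rho_0+4\xi)d$. They do not form a hyperedge at $(1+\gamma)\eps$. So the constant vector $1/m$ is feasible, which proves (i).

Given $x=x_i$, the variable $\|z-x_i\|^2$ has variance $O(d)$ and mean
\[
(1-\rho_0)^2\|x_i\|^2+\rho_0(1-\rho_0)d\le(1-\rho_0+\xi)d .
\]
Thus $\|z-x_i\|\le\eps$ with probability $1-o(1)$, uniformly in $i$. The robust accuracy of any classifier is therefore at most its accuracy under this noise plus $o(1)$. Apply Lemma~\ref{lem:noise} to each tree and average to obtain (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linf}]
Let $\theta=\min\{1/2,1/(4a)\}$ and let $z$ be uniform on $\{-1,1\}^d$. Independently for each coordinate $l$, set $x_l=2z_l$ with probability $\theta$ and $x_l=0$ otherwise. Then $\|z-x\|_\infty=1$ always.

Two independent copies of $x$ are at distance $4$, except with probability $(1-\theta^2/2)^d$. For $d\ge C\log n$ with $C$ large, all pairs of examples are therefore at distance $4$ with probability $1-o(1)$. In that case $\Lh(\eps')=0$ for $\eps'<2$.

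Conditioning on $x$ reveals a random set of coordinates of $z$. The Fourier expansion and the $(1+\theta,2)$-hypercontractive inequality on the cube \cite[Ch.~9]{od} give
\[
\E\,T_C(x)^2=\sum_{S\subseteq[d]}\theta^{|S|}\,\widehat{\mathbf 1_C}(S)^2\le\nu(C)^{2/(1+\theta)}\le\nu(C)^{2-2\theta}.
\]
This is \eqref{eq:hyper} with $s=1$ and $\rho=2\theta$, and $a\rho\le1/2$. Apply Lemma~\ref{lem:noise} to each tree and average.
\end{proof}

\subsection{Proofs for \S\ref{sec:exact}}
\begin{proof}[Proof of Lemma~\ref{lem:excl}]
Let $D=4\sqrt d\,2^b$ and $\eta=1/(25m)$. The data points have norm at most $D/4$, and $\eps\le D/2$. If $\|z\|>3D/4$, every index is a correct answer. We may thus assume that $z$ is within $D$ of every point in the convex hull of the data. Write $f(x)=\|z-x\|^2-\eps^2$. A \emph{tuple} is an element of $A_1\times\dots\times A_k$, and a \emph{center} is a point $c_T$ for a tuple $T$. There are at most $n^m$ of each, and we store them all.

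\emph{Step 1: a gap.} Every tuple has $R_T>\eps$. Its smallest enclosing ball is circumscribed about affinely independent points $x_0,\dots,x_l$ of $T$, with its center in their affine hull. Let $G$ be the Gram matrix of the vectors $x_i-x_0$, $1\le i\le l$, and let $g$ be its diagonal. Then $R_T^2=\frac14g^TG^{-1}g$, so $4\det G\cdot(R_T^2-\eps^2)$ is a positive integer. Hadamard's inequality gives $\det G\le(D/2)^{2(m-1)}$. Hence
\begin{equation}\label{eq:gap}
R_T^2-\eps^2\ge\zeta:=D^{-2m}.
\end{equation}

\emph{Step 2: probes.} Take a center $c$, a tuple $T=(x_1,\dots,x_k)$ and an index $j$. Let $\Pi$ be the orthogonal projection onto the span of $\{x_l-c:l\ne j\}$. For $x\in A_j$ put $w_x=(I-\Pi)(x-c)$. A \emph{probe} of $(c,T,j)$ either reports correctly that $f>0$ on $A_j$, or returns some $x\in A_j$ with
\begin{equation}\label{eq:probe}
f(x)\le\eta\,\|z-c\|\,\|w_x\|.
\end{equation}
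We implement it as follows. Write $z-c=\ell u$ with $\ell=\|z-c\|$ and $u$ a unit vector. Then
\begin{equation}\label{eq:expand}
f(x)=\ell^2+\|x-c\|^2-\eps^2-2\ip{\Pi(z-c)}{x-c}-2\ell\ip{u}{w_x}.
\end{equation}
Round $u$ to a grid and normalize, obtaining a unit vector $\tilde u$ with $\|u-\tilde u\|\le\eta/8$ from a fixed set of size $e^{O(d\log m)}$.

Over all choices of $(c,T,j,x)$ there are at most $mn^{2m+1}$ vectors $w_x$. Take a Gaussian code with $B=2$, let $\sigma$ be the first $t$ symbols of the code of $\tilde u$, and put $\hat u=Y_\sigma/(t\mu_2)$. Call the code \emph{good} for $\tilde u$ if $|\ip{\hat u-\tilde u}{w}|\le\eta\|w\|/8$ for all these vectors $w$. By Lemma~\ref{lem:code}, for a suitable $t=O(m^3\log n)$ this has probability at least $1/2$. By a union bound we can fix $O(d\log m)$ codes such that every $\tilde u$ has a good one.

Let $\hat f(x)$ be \eqref{eq:expand} with $\hat u$ in place of $u$. For a good code, $|\hat f(x)-f(x)|\le\frac\eta2\ell\|w_x\|$. Once the code, $\sigma$, $c$, $T$ and $j$ are fixed, the condition
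\begin{equation}\label{eq:lin}
\hat f(x)\le\tfrac\eta2\,\ell\,\|w_x\|
\end{equation}
is an affine inequality in at most $m+1$ numbers: $\ell^2$, $\ell$, and the coordinates of $\Pi(z-c)$ in a stored basis. Point location among $n$ hyperplanes in $\R^{m+1}$ can be done in time $\poly(m)\log n$ with space $n^{O(m^2)}$ \cite{meiser}. We build such a structure for each code, each of the $2^t$ strings and each $(c,T,j)$. Each face stores a point $x\in A_j$ satisfying \eqref{eq:lin}, if one exists. The total size is $n^{O(m^3)}\poly(d)$.

A probe queries the structure of every code and checks \eqref{eq:probe} directly for each point retrieved. It returns a point that passes, and if none does it reports $f>0$ on $A_j$. This is correct. If some $x\in A_j$ has $f(x)\le0$, then $x$ satisfies \eqref{eq:lin} for a good code. That code therefore retrieves a point, and any point it retrieves satisfies \eqref{eq:probe}. A probe takes time $d^2\poly(m,\log(nd))$.

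\emph{Step 3: the search.} The search runs in phases. A phase has a center $c$ and a number $r\ge\|z-c\|$, initially any center and $r=D$. It maintains a tuple $T=(x_1,\dots,x_k)$ and numbers $s_j\ge f(x_j)$, starting from any tuple and $s_j=D^2$. Define
\[
a_j=(x_j-c,\ re_j)\in\R^d\times\R^k,
\]
where $e_j$ is a standard basis vector. Let $H_j$ be the distance from $a_j$ to the span of the other $a_l$. Projecting onto each factor shows that $H_j\ge\max\{\|w_{x_j}\|,r\}$. There are two cases.

\emph{Case A: $s_j>2\eta rH_j$ for some $j$.} Probe $(c,T,j)$. If it reports $f>0$ on $A_j$, output $j$. Otherwise replace $x_j$ by the returned point and set $s_j=\eta rH_j$, using the new value of $H_j$. By \eqref{eq:probe} we still have $s_j\ge f(x_j)$. The ratio $H_j/s_j$ has more than doubled. The other vectors are unchanged, so the $k$-dimensional volume $V$ spanned by $a_1/s_1,\dots,a_k/s_k$ has more than doubled.

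\emph{Case B: $s_j\le2\eta rH_j$ for all $j$.} Let $a_1^*,\dots,a_k^*$ be the dual basis of $a_1,\dots,a_k$ in their span, so that $\|a_j^*\|=1/H_j$. The vector $(\Delta,\tau)=\frac12\sum_js_ja_j^*\in\R^d\times\R^k$ has norm at most $k\eta r\le r/25$. It satisfies $2\ip{\Delta}{x_j-c}+2r\tau_j=s_j$ for each $j$. So for $z'=z+\Delta$ and every $j$,
\begin{align*}
\|z'-x_j\|^2-\eps^2&=f(x_j)-2\ip{\Delta}{x_j-c}+2\ip{\Delta}{z-c}+\|\Delta\|^2\\
&\le2r\tau_j+2r\|\Delta\|+\|\Delta\|^2\le r^2/5 .
\end{align*}
Averaging with the weights in \eqref{eq:meb} and using \eqref{eq:gap} gives $\|z'-c_T\|^2+\zeta\le r^2/5$. Consequently $r^2\ge5\zeta$ and
\[
\|z-c_T\|\le r/25+r/\sqrt5<r/2.
\]
We start a new phase with center $c_T$ and radius $r/2$.

\emph{Step 4: running time.} Case B requires $r^2\ge5\zeta$. So $r\ge\sqrt\zeta$ throughout, and there are $O(m\log D)$ phases. At the start of a phase $V\ge(r/D^2)^k$. Throughout the phase $\|a_j\|\le2D$ and $s_j\ge\eta r^2$, so $V\le(2D/(\eta r^2))^k$. Case A therefore occurs $O(m^2\log D)$ times per phase. The search stops after $O(m^3\log^2D)$ probes, and it can stop only by giving a correct index.
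\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given $z$, we maintain a number $u_y$ for each label, equal to $0$ or to the weight of a vertex with that label. The invariant is that $u_{y_v}\ge q_v$ whenever $\|z-x_v\|\le\eps$. Initially $u_y$ is the largest weight in class $y$, or $0$ if the class is empty.

Suppose that $\sum_yu_y>1$. Since $q$ has order $m$, the $m$ largest positive values $u_y$ (or all of them, if there are fewer) already sum to more than $1$. For these labels let
\[
A_y=\{x_v:\ y_v=y,\ q_v\ge u_y\}.
\]
There are at least two such sets, and they are nonempty. A point within $\eps$ of all of them would give a hyperedge of weight above $1$, contradicting feasibility. So Lemma~\ref{lem:excl} returns a label $y$ with $\operatorname{dist}(z,A_y)>\eps$. Lower $u_y$ to the next smaller weight in its class, or to $0$ if there is none. This preserves the invariant.

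After at most $KJ$ steps we have $\sum_yu_y\le1$. We output $u$ with the remaining probability added to the first label. The output is $\{0,1\}$-valued if $q$ is. Each family of sets $A_y$ is specified by at most $m$ vertices, so it suffices to store $n^m$ copies of the structure in Lemma~\ref{lem:excl}.
\end{proof}

\end{document}
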